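\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Local Convergence for\\ Iterative Least Trimmed Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Least Trimmed Squares (ILTS) repeatedly keeps the samples with the
smallest residuals and runs least squares on them. The main theorem of Shen and
Sanghavi (2019) says that, in mixed linear regression with corruptions, ILTS
contracts towards a nearby component. We give a short proof of its deterministic
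and Gaussian forms. For Gaussian features, one exponential moment, summed over
all sets of wrongly kept samples, replaces the analysis of order statistics. The
only tools are Markov's inequality, a one-dimensional Gaussian integral and nets
of the sphere. The bound holds for all nearby iterates at once and needs only
$O(d)$ samples from the target component. The original statements need two
corrections, and we show by examples that both are necessary.
\end{abstract}

\section{Introduction}

In \textbf{mixed linear regression}, each response is a linear measurement of
one of $m$ unknown vectors, and the labels are hidden. An adversary may also
overwrite some responses. Seen from one target vector $\ts$, all other samples
are outliers, and they may be a large majority.

\textbf{Iterative least trimmed squares (ILTS)} fixes a fraction $\tau$, sets
$k=\lfloor\tau n\rfloor$, and repeats
\[
S_t\in\arg\min_{|S|=k}\ \sum_{i\in S}(y_i-\ip{x_i}{\theta_t})^2,
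\qquad
\theta_{t+1}\in\arg\min_\theta\ \sum_{i\in S_t}(y_i-\ip{x_i}{\theta})^2 .
\]
Shen and Sanghavi~\cite{SS} bound the contraction of one step near $\ts$, for
deterministic features (their Theorem~4) and for Gaussian features (their
Theorem~7). We use the numbering of the arXiv version. The hard part is to
control the set $B$ of wrongly kept samples. They count it by comparing order
statistics of the residuals, which move with $\theta_t$.

We work instead with the vector $z=y-X\ts$, which does not depend on $\theta_t$.
Give $B$ a weight $W\asymp\|X_B\|^2+|B|$. The selection rule forces
$\|z_B\|^2\lesssim\|\theta_t-\ts\|^2\,W$. A first moment computation shows that
no set of large weight has so small a value of $\|z_B\|$. Hence $W$ is small,
and the normal equations bound the contraction factor by $O(W/k)$.

\medskip\noindent\textbf{Main contributions and outline:}
\begin{itemize}[leftmargin=*]
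\item \textbf{Theorem~\ref{thm:det}} is the deterministic bound, with the
original constant. It follows from the normal equations and the triangle
inequality.
\item \textbf{Theorem~\ref{thm:gauss}} is the Gaussian bound, and
\textbf{Corollary~\ref{cor}} puts it in the form stated in~\cite{SS}. This is
where the main simplification lies, and the new step is
\textbf{Lemma~\ref{lem:bad}}. The contraction factor stays linear in the current
error, and the sample size stays linear in $m$ for balanced mixtures.
\item Two points in~\cite{SS} are false when read literally. With more than two
components, the affine error needs one direction per component. Without
corruptions, the Gaussian rate needs a term of order $d/(\tau n)$. The examples
are in \textbf{Appendix~\ref{app:ex}}, and no proof depends on them.
\end{itemize}

\section{Related Work}

\textbf{Mixed linear regression.}
The closest work is~\cite{SS}, and we know of no other proof of its local
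theorem. Table~\ref{tab} compares the two arguments. The companion
paper~\cite{SS2} also relies on order statistics. Alternating minimization over
all components was analyzed with fresh samples in each round in~\cite{YCS,GR}.
For two components, Ghosh and Ramchandran~\cite{GR} obtain convergence of order
$3/2$, and of order $2$ above a threshold that includes $d/n$. The same exponents
and threshold appear here. Zilber and Nadler~\cite{ZN} recover components one at
a time with a different algorithm, based on reweighting.

\begin{table}[h]
\centering\small
\begin{tabular}{p{0.2\linewidth}p{0.41\linewidth}p{0.27\linewidth}}
\toprule
 & Shen and Sanghavi~\cite{SS} & this paper\\
\midrule
one step & a permutation of residuals, a sign-choice lemma, a matrix norm lemma
 & triangle inequality\\[2pt]
wrongly kept samples & concentration of order statistics~\cite{BT}, a Chernoff
 bound, a net over pairs of directions, the subset eigenvalue bound
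 of~\cite{BJK} & one product formula and a net\\[2pt]
least eigenvalue & concentration of order statistics and a net
 & Markov's inequality and nets\\[2pt]
samples & $d\log\log d/\tau^\star_{\min}$ & $d/\tau^\star_{(j)}$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\noindent\textbf{Robust regression.}
Least trimmed squares is due to Rousseeuw~\cite{R}. Bhatia, Jain and
Kar~\cite{BJK} analyzed the iteration for one component and a small fraction of
outliers. They combine the normal equations with an exchange of kept outliers
for discarded inliers, as does~\cite{SS}. Lemma~\ref{lem:step} is a form of their
argument.

\medskip\noindent\textbf{Random matrices.}
Lemma~\ref{lem:good} is essentially Wang's theorem on erasure-robust
frames~\cite{W}. We include a proof, which follows his small-ball and net
strategy. Lemma~\ref{lem:bad} draws on two earlier ideas. In phase retrieval,
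Waldspurger~\cite[Lemma~3.3]{Wa} controls the badly assigned measurements for all
iterates at once by comparison with the fixed vector of true measurements, and
obtains a small constant factor. Localizing by a negative quadratic term inside
an exponential moment is the idea of offset complexities~\cite{LRS}.

\section{Problem Setup and Preliminaries}

The model is that of~\cite{SS}. There are distinct vectors
$\ts_{(1)},\dots,\ts_{(m)}\in\mathbb R^d$ with $m\ge2$, labels $l(i)\in[m]$, and a
set $R\subseteq[n]$ of corrupted samples. The responses satisfy
\[
y_i=\ip{x_i}{\ts_{(l(i))}}\quad\text{for } i\notin R,
\]
and are arbitrary on $R$. Fix a target $j$ and write $\ts=\ts_{(j)}$.

\medskip\noindent\textbf{Sizes of sets:}
Let $G$ be the set of uncorrupted samples with label $j$, and $H$ the set of all
other uncorrupted samples. Put $N=|G|$ and $q=|R|$. In the notation
of~\cite{SS}, component $l$ has $\tau^\star_{(l)}n$ uncorrupted samples,
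$\tau^\star_{\min}=\min_l\tau^\star_{(l)}$, and
$q=\gamma^\star\tau^\star_{\min}n$. We assume $\tau<\tau^\star_{(j)}$ and
$k\ge1$, so that $\tau n/2\le k<N$.

The matrix $X$ has rows $x_i^\top$, and $z=y-X\ts$, so $z$ vanishes on $G$. A set
used as a subscript selects rows. Norms are Euclidean or operator norms. Ties in
ILTS may be broken in any way.

\subsection{Preliminaries}

The separation, the current error and the relative error are
\[
D=\min_{l\ne j}\|\ts_{(l)}-\ts\|,\qquad r=\|\theta_t-\ts\|,\qquad \Delta_t=2r/D .
\]
In~\cite{SS}, $D$ is written $Q_j\|\ts\|$. The next two definitions are needed
only for deterministic features.

\begin{definition}[feature regularity]
$\psi^+(b)=\max_{|T|\le b}\|X_T\|^2$ and
$\psi^-(b)=\min_{|T|=b}\lambda_{\min}(X_T^\top X_T)$.
\end{definition}

\begin{definition}[affine error]\label{def:V}
$\V(\Delta)$ is the largest integer $V\ge1$, or $0$ if there is none, with the
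following property. For some $v_j$ of norm $\Delta$ and some unit vectors $v_l$,
$l\neq j$, the $(V+N-k)$-th largest of $(|\ip{x_i}{v_j}|)_{i\in G}$ is at least
the $V$-th smallest of $(|\ip{x_i}{v_{l(i)}}|)_{i\in H}$.
\end{definition}

For $m=2$ this is Definition~3 of~\cite{SS}, except that they also maximize over
$j$, which can only increase $\V$. For larger $m$ their definition has one common
vector in place of the $v_l$, $l\ne j$. Their proof applies it to the different
vectors $\theta_t-\ts_{(l)}$, so Definition~\ref{def:V} is the quantity it
requires. With a common vector the theorem is false (Appendix~\ref{app:ex1}).

We use two standard facts. First, for $g\sim\mathcal N(0,1)$,
\begin{equation}\label{eq:mgf}
\E e^{-bg^2}=(1+2b)^{-1/2}\qquad(b>-1/2).
\end{equation}
Second, for $0<\epsilon<1$ the unit sphere of $\mathbb R^d$ has an $\epsilon$-net
of at most $(1+2/\epsilon)^d$ points, and every matrix $M$ with $d$ columns
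satisfies $\|Mv\|\ge(1-\epsilon)\|M\|$ at some point $v$ of the
net~\cite[Lemmas~5.2 and~5.3]{V}.

\section{ILTS and Local Analysis}\label{sec:local}

We state the deterministic result first and the Gaussian result second. The
proofs are in Appendices~\ref{app:step} and~\ref{app:proofs}.

\begin{theorem}[deterministic features]\label{thm:det}
If $r\le D/2$ and $\psi^-(k)>0$, then
\[
\|\theta_{t+1}-\ts\|\le\frac{2\psi^+(\V(\Delta_t)+q)}{\psi^-(k)}\,\|\theta_t-\ts\|.
\]
\end{theorem}

Now let the $x_i$ be independent $\mathcal N(0,I_d)$ vectors. The components and
labels are fixed in advance. So is the set $R$, until Corollary~\ref{cor}. The
corrupted responses may depend on $X$. Let $\alpha\in(0,1/2]$ satisfy
\begin{equation}\label{eq:alpha}
\alpha N\le k\le(1-\alpha)N .
\end{equation}
The standing assumption of~\cite{SS} is $\tau=c_\tau\tau^\star_{(j)}$ for a
constant $c_\tau<1$, which gives~\eqref{eq:alpha} with
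$\alpha=\min\{c_\tau/2,1-c_\tau\}$. We need one lemma for the samples in $G$ and
one for the rest.

\begin{lemma}[target samples]\label{lem:good}
There is $\delta=\delta(\alpha)\in(0,1)$ such that, if $d\le k/4$, then with
probability at least $1-2e^{-N}$,
\[
\|X_G\|\le6\sqrt N\qquad\text{and}\qquad
\lambda_{\min}(X_T^\top X_T)\ge\delta^2N\ \text{ for all }T\subseteq G
\text{ with }|T|\ge k/2 .
\]
\end{lemma}

\begin{lemma}[other samples]\label{lem:bad}
Let $u\ge0$ and $W(B)=\frac1{16}\|X_B\|^2+|B|/\alpha$. With probability at least
$1-e^{-u}$, for all $B\subseteq H\cup R$, all integers $s\ge1$ and all corrupted
responses,
\[
W(B)\le\Big(\frac n{sD}\Big)^2\|z_B\|^2+2e^{1/\alpha}(s+q+d+u).
\]
\end{lemma}

\begin{theorem}[Gaussian features]\label{thm:gauss}
There is $C=C(\alpha)$ such that, for each $u\ge0$, the following holds with
probability at least $1-3e^{-u}$. For all corrupted responses and all $\theta_t$
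with
\[
\kappa:=\frac Ck\Big(\frac{nr}D+q+d+u\Big)\le1,
\]
the next iterate satisfies $\|\theta_{t+1}-\ts\|\le\kappa\,\|\theta_t-\ts\|$.
\end{theorem}

Theorem~7 of~\cite{SS} assumes $n=\Omega(d\log\log d/\tau^\star_{\min})$, a small
constant $\gamma^\star$, and $r\le c_jD$ for a constant $c_j$. It concludes that,
with high probability,
\begin{equation}\label{eq:SS}
\|\theta_{t+1}-\ts\|\le\kappa_t\|\theta_t-\ts\|,\qquad
\kappa_t=\frac{c_0M_t}{\tau n}<1,\qquad M_t=\max\{\Delta_tn,\log n\}+q .
\end{equation}
To recover this, we also let the adversary choose $R$ after seeing $X$, among the
sets of size $q$ for which~\eqref{eq:alpha} holds. In that case put
$\ell=\log(en/q)$. If $R$ is fixed in advance or empty, put $\ell=1$.

\begin{corollary}[the original form]\label{cor}
Let $c=1/(20C)$, and suppose $d\le c\tau n$ and $q\ell\le c\tau n$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item With probability at least $1-3e^{-c\tau n}$, every run of ILTS with
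$\|\theta_0-\ts\|\le c\tau D$ satisfies
$\|\theta_t-\ts\|\le2^{-t}\|\theta_0-\ts\|$ for all $t$.
\item Suppose also $\ell\log n\le c\tau n$. With probability at least $1-3/n$,
\eqref{eq:SS} holds with $c_0=6C\ell$ for every $\theta_t$ such that
$r\le(c\tau/\ell)D$ and $M_t\ge d$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Discussion.} The corollary compares with~\cite{SS} as follows.
\begin{itemize}[leftmargin=*]
\item \emph{A small constant $\gamma^\star>0$.} Here $q/n$ and $\ell$ are
constants, and $q\ell\le c\tau n$ is the condition that $\gamma^\star$ be small.
We have $M_t\ge q\ge d$ as soon as $n\ge d/(\gamma^\star\tau^\star_{\min})$. For
large $n$, the sample size assumed in~\cite{SS} implies this and the remaining
hypotheses. So part~(ii) gives their Theorem~7, with $c_j=c\tau/\ell$,
simultaneously for all iterates.
\item \emph{No corruptions.} For $\gamma^\star=0$, part~(ii) gives~\eqref{eq:SS}
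whenever $M_t\ge d$. In particular, convergence is quadratic while
$\Delta_t\ge\max\{d,\log n\}/n$. When $M_t=o(d)$, the bound~\eqref{eq:SS} can
fail for every constant $c_0$ (Appendix~\ref{app:ex2}). Part~(i) still applies,
and ILTS reaches $\ts$ exactly after finitely many steps
(Appendix~\ref{app:gauss}).
\item \emph{Dependence on $m$.} The constant $C$ depends only on $\alpha$. For a
balanced mixture, part~(i) needs $O(md)$ samples and a starting radius of order
$D/m$.
\end{itemize}

\section{Discussion}

The Gaussian proof is short because it bounds the size of $B$ and the norm of
$X_B$ together, in an inequality that does not mention the iterate. The other
components enter only through their distance from $\ts$, so their number plays no
role. We have not optimized $C(\alpha)$. The extensions in~\cite{SS} to
non-isotropic features, global initialization and gradient steps are outside the
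scope of this paper.

\appendix

\section{Supporting Lemma}\label{app:step}

Write $S=S_t$ and $B=S\setminus G$, and let
$\rho=\max_{i\in S}|y_i-\ip{x_i}{\theta_t}|$ be the largest kept residual. Note
that $|G\setminus S|=N-k+|B|$.

\begin{lemma}[one step]\label{lem:step}
For any features and any nonempty $A\subseteq G\setminus S$,
\begin{align}
X_S^\top X_S(\theta_{t+1}-\ts)&=X_B^\top z_B,\label{eq:fit}\\
\|z_B\|&\le r\big(\|X_B\|+\sqrt{|B|/|A|}\;\|X_A\|\big).\label{eq:select}
\end{align}
\end{lemma}

\begin{proof}
Since $z$ vanishes on $G$, \eqref{eq:fit} is the system of normal equations. Put
$h=\theta_t-\ts$. The residuals $z-Xh$ are at most $\rho$ in absolute value on
$B$, and at least $\rho$ in absolute value on $A$. Hence
$\|z_B\|\le\|X_Bh\|+\rho\sqrt{|B|}$ and $\rho\sqrt{|A|}\le\|X_Ah\|$, which
give~\eqref{eq:select}.
\end{proof}

\section{Proofs in Section~\ref{sec:local}}\label{app:proofs}

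\subsection{Proof of Theorem~\ref{thm:det}}

Take $v_j=2(\theta_t-\ts)/D$. For $l\neq j$, the vector $\theta_t-\ts_{(l)}$ has
length at least $D/2$; let $v_l$ be its normalization. Then
$|\ip{x_i}{v_j}|\ge2\rho/D$ on $G\setminus S$, and
$|\ip{x_i}{v_{l(i)}}|\le2\rho/D$ on $S\cap H$. Since
$|G\setminus S|\ge|S\cap H|+N-k$, Definition~\ref{def:V} gives
$|S\cap H|\le\V(\Delta_t)$. So $|B|\le\V(\Delta_t)+q$.

If $B$ is empty, then $\theta_{t+1}=\ts$ by~\eqref{eq:fit}. Otherwise
Lemma~\ref{lem:step} with $|A|=|B|$ gives
\[
\psi^-(k)\,\|\theta_{t+1}-\ts\|\le\|X_B\|\,\|z_B\|
\le r\|X_B\|(\|X_B\|+\|X_A\|)\le2r\,\psi^+(\V(\Delta_t)+q),
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:good}}\label{app:good}

For a unit vector $v$ and a set $T\subseteq G$ with $|T|\ge k/2$, Markov's
inequality and~\eqref{eq:mgf} give
\begin{align*}
\Pr\big[\|X_Gv\|>3\sqrt N\big]
 &\le e^{-9N/4}\,\E e^{\|X_Gv\|^2/4}=e^{-9N/4}2^{N/2},\\
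\Pr\big[\|X_Tv\|<7\delta\sqrt N\big]
 &\le e^{25N}\,\E e^{-\|X_Tv\|^2/(2\delta^2)}\le e^{25N}\delta^{k/2}.
\end{align*}
Sum the first bound over a $\frac12$-net, of size at most $5^d\le5^{N/4}$. The
total is at most $e^{-N}$. Sum the second over the at most $2^N$ sets $T$ and a
$\delta$-net, of size at most $(3/\delta)^{k/4}$. The total is at most
$e^{27N}\delta^{k/4}$, which is at most $e^{-N}$ for $\delta=e^{-112/\alpha}$.
Outside these events $\|X_G\|\le6\sqrt N$, and comparison with the nearest net
point gives $\|X_Tv\|\ge7\delta\sqrt N-\delta\|X_G\|\ge\delta\sqrt N$ for all
such $T$ and all unit $v$. \qed

\subsection{Proof of Lemma~\ref{lem:bad}}

Fix $s$ and a unit vector $v$. Define the independent random variables
\[
Y_i=\tfrac14\ip{x_i}v^2-\Big(\frac n{sD}\Big)^2z_i^2\quad(i\in H),
\qquad Y_i=\tfrac14\ip{x_i}v^2\quad(i\in R).
\]
They do not involve the corrupted responses. For $i\in R$ we have
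$\E e^{Y_i}=\sqrt2$. For $i\in H$ we have $z_i=\ip{x_i}w$, where
$w=\ts_{(l(i))}-\ts$ has norm at least $D$. The pair $(z_i,\ip{x_i}v)$ has the law
of $(\|w\|g_1,\ g_1\cos\phi+g_2\sin\phi)$, where $g_1,g_2$ are independent
standard normals and $\phi$ is the angle between $v$ and $w$. The square of the
second entry is at most $g_1^2+g_2^2$, so by~\eqref{eq:mgf}
\[
\E e^{Y_i}\le\E e^{g_2^2/4}\cdot\E e^{-(n^2/s^2-1/4)g_1^2}
=\sqrt2\,\Big(\frac12+\frac{2n^2}{s^2}\Big)^{-1/2}\le\frac sn .
\]
The sum over all subsets now factors:
\[
\E\sum_{B\subseteq H\cup R}\exp\Big(\sum_{i\in B}(Y_i+1/\alpha)\Big)
=\prod_{i\in H\cup R}\big(1+e^{1/\alpha}\,\E e^{Y_i}\big)
\le\exp\big(e^{1/\alpha}(s+2q)\big).
\]
By Markov's inequality, except with probability $e^{-s-2d-u}$, every $B$ satisfies
\[
\tfrac14\|X_Bv\|^2+\frac{|B|}\alpha-\Big(\frac n{sD}\Big)^2\|z_B\|^2
\le\sum_{i\in B}(Y_i+1/\alpha)\le e^{1/\alpha}(s+2q)+s+2d+u .
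\]
Summed over all $s\ge1$ and a $\frac12$-net of size at most $5^d\le e^{2d}$, the
failure probabilities total at most $e^{-u}$. For each $B$, choose a net point
with $\|X_Bv\|\ge\frac12\|X_B\|$ to obtain the claim. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Set $C=2400\,e^{1/\alpha}/\delta^2$. We may assume $d+u\le k/4$, since otherwise
no iterate has $\kappa\le1$. Then Lemmas~\ref{lem:good} and~\ref{lem:bad} hold
together with probability at least $1-3e^{-u}$. On this event, take any
$\theta_t$ with $\kappa\le1$, and let $W=W(B)$ for $B=S\setminus G$.

Apply~\eqref{eq:select} to $A=G\setminus S$. Since $|A|\ge\alpha N$,
$\|X_A\|\le6\sqrt N$ and $\|X_B\|\le4\sqrt W$,
\begin{equation}\label{eq:zB}
\|z_B\|\le r\big(4\sqrt W+6\sqrt{|B|/\alpha}\big)\le10\,r\sqrt W .
\end{equation}
Insert this in Lemma~\ref{lem:bad} with $s=\lfloor15nr/D\rfloor+1$. We get
$W\le W/2+2e^{1/\alpha}(s+q+d+u)$, and so
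\[
W\le60\,e^{1/\alpha}\Big(\frac{nr}D+q+d+u\Big)=\frac{\delta^2\kappa k}{40}.
\]
In particular $|B|\le W\le k/2$, so Lemma~\ref{lem:good} applies to $T=S\cap G$
and gives $\lambda_{\min}(X_S^\top X_S)\ge\delta^2k$. By~\eqref{eq:fit},
\[
\delta^2k\,\|\theta_{t+1}-\ts\|\le\|X_B\|\,\|z_B\|\le40\,rW\le\delta^2k\,\kappa r ,
\]
which proves the theorem. \qed

\medskip\noindent\emph{Remark.} The last two bounds on $\|z_B\|$ and $W$ give
$\|z_B\|\le2r\sqrt k$. If $q=0$, then $B$ is empty and $\theta_{t+1}=\ts$ as soon
as $2r\sqrt k<\min_{i\in H}|z_i|$. This minimum is almost surely positive.

\subsection{Proof of Corollary~\ref{cor}}

There are at most $e^{q\ell}$ possible sets $R$. Apply Theorem~\ref{thm:gauss} to
each with $u=q\ell+u'$. Its conclusion then holds for all of them with
probability at least $1-3e^{-u'}$, and
\[
\kappa\le\frac{2C}{\tau n}\Big(\frac{nr}D+q+d+q\ell+u'\Big).
\]
For (i), take $u'=c\tau n$. If $r\le c\tau D$, each of the five terms is at most
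$c\tau n$, so $\kappa\le1/2$. The claim follows by induction on $t$.

For (ii), take $u'=\log n$. Then $nr/D+q\le M_t$, $d\le M_t$ and
$q\ell+u'\le\ell M_t$, so $\kappa\le6C\ell M_t/(\tau n)=\kappa_t$. The hypotheses
give $\ell M_t\le3c\tau n$, so $\kappa_t\le18cC<1$. \qed

\section{Why the Two Corrections Are Necessary}\label{app:ex}

In both examples $q=0$, $n=4k$ and $N=2k$.

\subsection{One direction per component}\label{app:ex1}

Let $d=2$ and $x_i=(\cos\frac{\pi i}n,\sin\frac{\pi i}n)$. Assign any $2k$ samples
to the target. Make each other sample $i$ a component of its own, with a unit
ground truth vector orthogonal to $x_i$. Let $\theta_t=0$, and let $\ts$ be very
short and orthogonal to no $x_i$. The samples with zero residual are exactly
those of $H$, so $\theta_{t+1}=0$ and the error does not decrease.

For any unit $v$, at most one $i$ has $|\ip{x_i}v|<\sin\frac\pi{2n}$. So the affine
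error defined with a common vector is at most $1$, for every choice of $j$, once
$\Delta_t<\sin\frac\pi{2n}$. Also $\psi^+(1)=1$. At most $k/2+1$ indices have
$|\ip{x_i}v|<\sin\frac\pi{16}$, so $\psi^-(k)\ge(k/2-1)\sin^2\frac\pi{16}>2$ for
large $k$. With that definition, Theorem~\ref{thm:det} would therefore assert a
strict decrease.

\subsection{The dimension term}\label{app:ex2}

Take Gaussian features and $m=2$, and let $w=\ts_{(2)}-\ts_{(1)}$ be the first
basis vector. Let $j=1$ and fix $\theta_t=\ts+rw$ in advance. Let $n\to\infty$ with
$d\le n/4$ and $\log n\le rn=o(d)$; for instance, $n=d^2$ and $r=(\log n)/n$. Each
estimate below holds with probability tending to one.

Put $g_i=\ip{x_i}w$. The absolute residuals are $r|g_i|$ on $G$ and
$(1-r)|g_i|\ge r|g_i|$ on $H$. Since $\Pr[|g_i|\le1/4]<1/5$, fewer than $k$ of them
are at most $r/4$, and all such samples are kept. These include the $\Omega(rn)$
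samples of $H$ with $r/8\le|g_i|\le r/4$. As $z_i=g_i$ on $H$, we get
$\|z_B\|^2=\Omega(r^3n)$.

Both $B$ and $z$ are functions of the $g_i$. Given these, the last $d-1$
coordinates of $X_B^\top z_B$ are independent $\mathcal N(0,\|z_B\|^2)$ variables,
so $\|X_B^\top z_B\|^2=\Omega(dr^3n)$. As in Appendix~\ref{app:good},
$\|X\|^2\le36n$. Now~\eqref{eq:fit} gives
\[
\frac{\|\theta_{t+1}-\ts\|}{\|\theta_t-\ts\|}
=\Omega\big(\sqrt{rd/n}\big)=\Omega\Big(\frac{\sqrt{M_t\,d}}n\Big),
\qquad M_t=2rn=o(d).
\]
This eventually exceeds $c_0M_t/(\tau n)$ for every constant $c_0$, so
\eqref{eq:SS} fails. The discrepancy comes from Lemma~6 of~\cite{SS}, which claims
$\V(\Delta)=O(\max\{\Delta n,\log n\})$, although a unit vector can be orthogonal
to $d-1$ of the samples.

\end{document}
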